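\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\vol}{\mathrm{vol}\,}
\newcommand{\rk}{\mathrm{rank}\,}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Powers of Three and the Failure of the Large $N$ Limit\\ in a Quartic Tensor Model}
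\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the rank four tensor model with the three quartic necklace interactions, maximally enhanced, and a negative mass term. We prove that for every sufficiently large coupling $\lambda$ its free energy per tensor entry is bounded in $N$ but has no large $N$ limit. For large $N=3^k$ and large $\lambda$ it equals $-(\frac{11}{12}+o(1))\ln\lambda$, and the coefficient $\frac{11}{12}$ strictly increases when $\log_3N$ stays away from the integers. The effect is entropic: in the first regime the measure concentrates near local unitary transforms of perfect stabilizer states of qutrits. The proof combines a bound on the volume of almost perfect tensors with a rigidity theorem, uniform in $N$, which recovers a symplectic vector space over $\F_3$ from the tensor.
\end{abstract}

\section{Introduction}

The theory of random tensors is built on the large $N$ limit. Gurau's universality theorem \cite{Guni} identifies this limit for measures with suitably bounded cumulants, provided the second cumulant converges. Its hypotheses were checked beyond perturbation theory for the melonic quartic model in \cite{Gbey}, and for arbitrary quartic interactions by Delepouve, Gurau and Rivasseau \cite{DGR}. Non melonic interactions first appear in rank four, where there are three of them, called \emph{necklaces}. Bonzom, Delepouve and Rivasseau \cite{BDR} enhanced the necklaces so that they survive at large $N$, found the leading graphs, and proved Borel summability uniformly in $N$.

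These results concern small couplings and a positive mass. They leave open whether a stable quartic model has phases which its Feynman graphs do not describe, and whether it always has a large $N$ limit. With a single necklace one has an ordinary matrix model. The new feature of the general quartic model of \cite{DGR} is that several incompatible matrix structures act on the same tensor.

We show that with all three necklaces, enhanced, and a sufficiently negative mass, \emph{the large $N$ limit does not exist}. The action is invariant under $U(N)^4$ and contains no trace of the number three as a modulus. Nevertheless the leading order of the free energy distinguishes $N=3^k$ from $N=2\cdot3^k$, and for $N=3^k$ the tensor condenses near a quantum code over $\F_3$. We also compute the strong coupling exponent along $N=3^k$. Our thresholds are not explicit, and we claim nothing for a positive mass or for the unenhanced scaling.

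Symmetry breaking in a melonic model was studied in \cite{BG}. Multi-cut matrix models oscillate with $N$ \cite{BDE}, but only at subleading orders. The failure of factorization in \cite{GJS} concerns Gaussian expectations of large invariants. On the unit sphere, our action is the potential of multipartite entanglement of Facchi et al.\ \cite{Facchi} for four parties. Its zeros, the perfect tensors, exist for every $N\ge3$ \cite{AME}, so the ground state energy does not depend on $N$. The selection of ground states by their fluctuations is the ``order by disorder'' of \cite{Villain}, and our count of quadratic and quartic modes parallels that of \cite{CHS}. We adapt ideas from the quantitative Sard theory \cite{YC}, from Flanders' lemma on spaces of matrices \cite{Flanders} and from Kun's decomposition into expanders \cite{Kun}. Lemma \ref{lem:diag} is a tracial relative of Kitaev's theorem on almost idempotent channels \cite{Kitaev}. Unlike in stabilizer testing \cite{GNW}, no Weyl operators are given to us in advance.

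Section \ref{sec:model} defines the model and states the results. The remaining sections prove them.

\section{The model and the main results}\label{sec:model}

\subsection{Generalities}

Let $\cH=(\C^N)^{\otimes4}$, $n=N^2$ and $d=N^4$. The four index positions are the \emph{colors}. We use the inner product $\langle V,W\rangle=n^{-1}\sum_a\bar V_aW_a$ and its norm $\|V\|$. Lebesgue measure $dT$ is normalized so that the unit ball has volume one.

A \emph{cut} splits the colors into two pairs, its \emph{sides}. The cut $i\in\{1,2,3\}$ has $\{1,i+1\}$ as a side. For a side $\cC$, the flattening $V_\cC$ is the $n\times n$ matrix whose row indices have colors in $\cC$. We write $V_{(i)}=V_{\{1,i+1\}}$ and $\|V\|_\infty=\max_i\|V_{(i)}\|_\op$. A tensor is \emph{perfect} if its three flattenings $V_{(i)}$ are unitary.

The trace $\Tr$ and the Hilbert--Schmidt norm $\|\cdot\|_\HS$ are not normalized, while $\tr$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are. Thus $\|V\|=\|V_\cC\|_2$. The letter $C$ denotes constants independent of $N$.

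For $N=3^k$ the \emph{Weyl operators} on $\C^N=\C[\F_3^k]$ are $f(x)\mapsto e^{2\pi\ii\,a\cdot x/3}f(x+b)$. A \emph{stabilizer state} is a unit vector of $\cH$ which is a joint eigenvector of $N^4$ distinct commuting tensor products of four Weyl operators. We denote by $\mathrm{Stab}_N$ the union of the $U(N)^4$ orbits of the perfect stabilizer states.

\subsection{The model}

Let $F_i(T)=T_{(i)}T_{(i)}^*-1$ and $\cE(T)=\sum_i\|F_i(T)\|_2^2$. For $\lambda>0$ we study
\[
 d\mu=\frac1{Z_N(\lambda)}\,e^{-\lambda N^4\cE(T)}\,dT\;,\qquad f_N(\lambda)=N^{-4}\ln Z_N(\lambda)\;.
\]
With $T=N^{1/2}{\bf T}$, and in the notation of \cite{DGR}, the action is
\[
 -6\lambda N^3\,{\bf T}^\vee\cdot_{\cD}{\bf T}+\lambda N^4\sum_{i=1}^3V_{\{1,i+1\}}({\bf T}^\vee,{\bf T})+3\lambda N^4\;.
\]
This is the maximally enhanced necklace model of \cite{BDR} with a negative mass term. By invariance, its second cumulant is $\int T_a\bar T_b\,d\mu=N^{-2}s_N(\lambda)\delta_{ab}$, where $s_N(\lambda)=\int\|T\|^2d\mu$.

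\subsection{Summary of the results}

\noindent{\bf The free energy.}

\begin{theorem}\label{th:free}
There is $C$ such that $f_N(\lambda)\ge-\frac{11}{12}\ln\lambda-C$ for all $N=3^k$, $k\ge1$, and $\lambda\ge1$. For every $\epsilon>0$ there are $\epsilon',\lambda_0,N_0>0$ such that, for $\lambda\ge\lambda_0$ and $N\ge N_0$,
\begin{align*}
 f_N(\lambda)&\le-\left(\tfrac{11}{12}-\epsilon\right)\ln\lambda\;,\\
 f_N(\lambda)&\le-\left(\tfrac{11}{12}+\epsilon'\right)\ln\lambda\qquad\text{if }\ \mathrm{dist}(\log_3N,\mathbb Z)\ge\epsilon\;.
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:nolimit}
For every sufficiently large $\lambda$, the sequence $f_N(\lambda)$ is bounded and does not converge. Every half line $[\lambda_1,\infty)$ contains a set of couplings of positive measure for which the rescaled second cumulant $s_N(\lambda)$ does not converge.
\end{corollary}

\noindent{\bf Condensation.}

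\begin{theorem}\label{th:cond}
For every $\epsilon>0$ there are $\lambda_0,N_0$ such that, for $\lambda\ge\lambda_0$ and $N=3^k\ge N_0$,
\[
 \mu\{T:\ \mathrm{dist}(T,\mathrm{Stab}_N)>\epsilon\}\le e^{-N^4}\;.
\]
\end{theorem}

These statements are proved in section \ref{sec:end}. They follow from three propositions on the sets $S_\delta=\{T:\cE(T)\le\delta^2\}$.

\medskip
\noindent{\bf Volumes and rigidity.} If the flattening $i$ of a tensor $U_i$ is unitary, then
\[
 J_iW=U_iW^*U_i\qquad\text{(products taken in the flattening $i$)}
\]
is an antiunitary involution of $\cH$. From now on we deal with sequences in which $N\to\infty$, and we omit their index. Limits and $o(1)$ refer to a fixed free ultrafilter.

\begin{definition}
A sequence $T$ is {\bf asymptotically perfect} if it comes with tensors $U_1,U_2,U_3$ such that the flattening $i$ of $U_i$ is unitary and $\|T-U_i\|\to0$. It is {\bf ternary} if moreover
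\begin{equation}\label{eq:ternary}
 \|J_iJ_j-J_jJ_l\|_2\to0\qquad\text{whenever }\{i,j,l\}=\{1,2,3\}\;.
\end{equation}
\end{definition}

\begin{proposition}\label{pr:lower}
For $N=3^k$, $k\ge1$, and $\delta\le1$ we have $\vol S_\delta\ge(\delta^{11/6}/C)^d$.
\end{proposition}

\begin{proposition}\label{pr:upper}
Let $N\to\infty$, $\delta\to0$, and let $\cS\subset S_\delta$ be Borel sets of volume $\delta^{\gamma d}$. Then $\lim\gamma\ge11/6$. In case of equality there is a ternary sequence $T\in\cS$.
\end{proposition}

\begin{proposition}\label{pr:rigid}
If a ternary sequence $T$ exists, then $\mathrm{dist}(\log_3N,\mathbb Z)\to0$. If moreover each $N$ is a power of three, then $\mathrm{dist}(T,\mathrm{Stab}_N)\to0$.
\end{proposition}

They are proved in sections \ref{sec:lower}, \ref{sec:upper} and \ref{sec:rigid}. Section \ref{sec:second} prepares the upper bound.

\section{The lower bound}\label{sec:lower}

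Let $K\subset\cH$ be a real subspace with real orthonormal basis $(v_a)$. Its \emph{standard Gaussian} is $G_K=d^{-1/2}\sum\xi_av_a$, with independent standard real normal $\xi_a$. It is a conditional expectation of $G_\cH$, whose flattenings are Ginibre matrices. Hence every moment of $\|G_K\|_\infty$ is bounded uniformly in $N$ and $K$.

Consider the tetracode $\mathcal L=\{(x,y,x+y,x-y)\}\subset\F_3^4$. Any two coordinates determine a codeword. Let $\ell_\cC(v)$ be the codeword which agrees with $v$ on $\cC$, and let $P_i$ be the sum of $\ell_\cC$ over the two sides of the cut $i$. For a coordinate vector $v$, the sum $\sum_iP_iv$ adds up the three codewords having a $1$ in that coordinate. So $\sum_iP_i=0$. As $P_i=2$ on $\mathcal L$, the maps $R_i=P_i-1$ obey $R_iR_j=1+P_j-P_i$. In characteristic three this gives $R_1R_2=R_2R_3=R_3R_1$.

For $N=3^k$ let $T$ be the indicator function of $\mathcal L\otimes\F_3^k$. It is perfect, and with $U_i=T$ we have $(J_iW)(v)=\overline{W(R_iv)}$. Thus $J_1J_2=J_2J_3=J_3J_1$ is a permutation of the basis whose cube is $1$. Its fixed space has complex dimension at least $d/3$, and the three $J_i$ restrict to the same conjugation on it. Therefore
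\[
 E=\{W:\ J_iW=-W,\ i=1,2,3\}
\]
has real dimension at least $d/3$. The differential of each $F_i$ at $T$ vanishes on $E$.

Let $V=\delta^{1/2}G_E+\delta G_{E^\perp}$. With probability at least $1/2$ we have $T+V\in S_{C\delta}$. The density of $V$ with respect to $dT$ is at most $C^d\delta^{-2d+\frac12\dim E}\le C^d\delta^{-11d/6}$. This proves proposition \ref{pr:lower}. \qed

\section{The second order constraints}\label{sec:second}

In this section we fix an asymptotically perfect sequence.

A sequence of operators which is bounded in operator norm, on spaces of dimension $O(d)$, defines an element of the tracial ultraproduct. This is a finite von Neumann algebra with trace $\tau=\lim d^{-1}\Tr$. Statements made \emph{in the limit} refer to it. In this section and the next, dimensions and ranks of sequences are measured by $\tau$. A projection in the limit can always be represented by a sequence of subspaces.

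\subsection{Networks with two layers}

For a side $\cC$ of the cut $i$ define the unitary map $\iota_\cC:\cH\to L^2(M_n,\tr)$ by $\iota_\cC W=W_\cC\,(U_i)_\cC^*$. It turns $J_i$ into the adjoint.

The operators on $L^2(M_n)$ are spanned by the products $L_aR_b$ of a left and a right multiplication. Let $\|\Sigma\|_\square$ be the supremum of $|d^{-1}\Tr(\Sigma L_aR_b)|$ over $\|a\|_2=\|b\|_2=1$. It is the largest Schmidt coefficient of $\Sigma\in L^2(M_n)\otimes L^2(M_n)$, and $\|\Sigma\|_\square\le\|\Sigma\|_2$.

\begin{lemma}\label{lem:layers}
Let $\Sigma=1$, or $\Sigma=J_iJ_j$ with $i\ne j$. Then $\|\iota_\cC\Sigma\iota_{\cC'}^*\|_\square\to0$, unless $\Sigma=1$ and $\cC=\cC'$.
\end{lemma}

\noindent{\bf Proof:} View $\Sigma$ as a tensor with four output and four input indices. We must bound its largest Schmidt coefficient between the \emph{left} indices (outputs in $\cC$, inputs in $\cC'$) and the remaining \emph{right} indices. For $\Sigma=1$ and $\cC\neq\cC'$ it is at most $1/N$.

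Up to complex conjugation, $J_i$ is a layer of two copies of $U_i$, each mapping one side of the cut $i$ unitarily to the other. If $\cC$ is a side of the cut $i$, the outer layer of $J_iJ_j$ can be deleted without changing the Schmidt coefficients. The same holds for the inner layer if $\cC'$ is a side of the cut $j$. If both are deleted we are back to the previous case. If one layer remains, each of its two tensors $U$ has two left and two right indices. Its largest Schmidt coefficient is $N^{-1}\|U_{(l)}\|_\op\le N^{-1}+\|U-U_l\|$ for some cut $l$, and tends to zero.

If no layer is deleted, $\Sigma$ is a ring of four tensors. Each has two ring indices, one left index and one right index. Orient the ring. Replace three of the tensors, one at a time, by the $U_l$ or $\bar U_l$ which is unitary from (incoming, right) to (outgoing, left).

Each replacement costs $o(1)$ in $\|\cdot\|_2$. Indeed, the squared Hilbert--Schmidt norm of a ring is the trace of the product of its four transfer maps. The transfer map of a tensor which is unitary for some cut is $N$ times a unital trace preserving map. That of the untouched tensor is $x\mapsto\Tr(x)1$. So a ring with one error tensor $Z$ has $\|\cdot\|_2$ norm exactly $\|Z\|$.

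The three new tensors compose to a unitary $(W_{ab})$, where $a,b$ are ring indices. As a map from right to left, the ring is $\sum_{ab}X_{ab}\otimes W_{ba}$, with $X$ the untouched tensor. Its operator norm is at most $\|\sum X_{ab}X_{ab}^*\|_\op^{1/2}\|\sum W_{ba}^*W_{ba}\|_\op^{1/2}=N$. Dividing by $\sqrt d=N^2$ concludes. \qed

\medskip
In particular $\tau(J_iJ_j)=0$ for $i\neq j$. So the positive operator $M=\bar J^2$, where $\bar J=(J_1+J_2+J_3)/3$, has $\tau(M)=1/3$.

\subsection{Soft subspaces}

Let $\cY=\{Y\in\cH^3:J_iY_i=Y_i\}$. It is a real form of $\cH^3$, of real dimension $3d$. We identify it with the space of triples of Hermitian matrices through $(H_i)\mapsto(H_iU_i)$. Define real linear maps from $\cH$ to $\cY$ by
\[
 AW=\big((1+J_i)W\big)_i\;,\qquad B(V)W=\big((VW^*+WV^*)U_i\big)_i\;,
\]
with products taken in the flattening $i$. At a perfect tensor they are the first and second differentials of $F=(F_1,F_2,F_3)$. Note that $A^TY=2\sum_iY_i$ and $\|B(V)\|_\op\le C\|V\|_\infty$. We call a sequence $V$ \emph{bounded} if $\|V\|_\infty=O(1)$.

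A sequence of real subspaces $K\subset\cH$ is \emph{soft} if $\|A|_K\|_\op\to0$. Then $J_i=-1+o(1)$ on $K$, so $K$ is asymptotically orthogonal to $\ii K$. Hence $K_\C=K+\ii K$ has complex dimension $\dim K$, and $d\,\E|G_K\rangle\langle G_K|=P_{K_\C}+o(1)$. Since $M=1+o(1)$ on $K_\C$, we have $P_{K_\C}\le M$ in the limit. We set
\[
 \widehat K=\Big\{\big(\tfrac12(1+J_i)\,\ii Z_i\big)_i:\ Z_i\in K,\ Z_1+Z_2+Z_3=0\Big\}\subset\cY\;.
\]
The $i$th component equals $\ii Z_i-\frac\ii2(1+J_i)Z_i$. So $\dim\widehat K=2\dim K$ and $\|A^T|_{\widehat K}\|_\op\le C\|A|_K\|_\op$.

For soft $K,K'$ and $Q\subset\cY$, we say that $B$ \emph{vanishes on} $(K,K',Q)$ if
\[
 \E\|P_QB(G_K)G_{K'}\|^2=d^{-1}\E\|P_QB(G_K)P_{K'}\|_\HS^2\to0\;,
\]
the two Gaussians being independent. If it does not, some bounded realization $V\in K$ of $G_K$ has $P_QB(V)P_{K'}\ne0$ in the limit. By Markov's inequality, this $V$ can be chosen so that it also satisfies any one given vanishing statement.

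Let $H_V$ be the Hermitian part of $-\ii V_{(i)}U_i^*$. For soft arguments,
\begin{equation}\label{eq:cubic}
 \mathrm{Re}\,\big\langle\tfrac12(1+J_i)\ii Z,\,(B(V)W)_i\big\rangle\quad\text{can be replaced by}\quad-2\,\mathrm{Re}\,\tr(H_ZH_VH_W)\;,
\end{equation}
because $V_{(i)}U_i^*-\ii H_V$ has norm $o(\|V\|)$, and the other factor is bounded or has bounded covariance. The right hand side is symmetric in $Z,V,W$. Hence the vanishing of $B$ on $(K,K',\widehat{K''})$ is symmetric in $K,K',K''$.

The next lemma says that soft directions which escape the second order constraints are costly.

\begin{lemma}\label{lem:triangle}
Let $K$ be soft, of dimension $k$, and let $B$ vanish on $(K,K,Q)$.
\begin{itemize}
\item[(i)] If $Q=\widehat E$ with $E$ soft, then $\dim E+k\le1/3$.
\item[(ii)] If $\|A^T|_Q\|_\op\to0$, then $\dim Q\le4/3-4k$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof:} \emph{Kernels.} Regard $L_aR_b$ as the kernel $x\mapsto a\,\tr(bx)$. Composition of kernels is the product
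\[
 (L_aR_b)*(L_{a'}R_{b'})=\tr(ba')\,L_aR_{b'}\;,\qquad\|\Sigma*\Sigma'\|_2\le\|\Sigma\|_\square\|\Sigma'\|_2\;.
\]
Let $\cN$ be the von Neumann algebra generated in the limit by the $L_a$ and $R_b$ with $a,b$ bounded. A bounded $\Sigma$ is orthogonal to $\cN$ if and only if $\|\Sigma\|_\square\to0$. To see this, note that the Schmidt vectors for a coefficient $\sigma$ have operator norm at most $\|\Sigma\|_\op/\sigma$.

For bounded $\Sigma,\Sigma'$, the product $\Sigma*\Sigma'$ lies in $L^2(\cN)$. Indeed the part of $\Sigma$ orthogonal to $\cN$ contributes nothing, and $(L_aR_b)*\Sigma'=L_aR_{b'}$ with $b'$ bounded.

\emph{A covariance.} Take independent copies $G,G'$ of $G_K$. Put
\[
 Z=(\iota_\cC G\cdot\iota_\cC G')_\cC\in L^2(M_n)^6\;,\qquad X=d\,\E|Z\rangle\langle Z|\;,
\]
where $\cC$ runs over the six sides. For an operator $\Sigma$ on $\cH$ write $\tilde\Sigma$ for the $6\times6$ matrix $(\iota_\cC\Sigma\iota_{\cC'}^*)$. With $P=P_{K_\C}$, a computation in coordinates gives $X=\tilde P*\tilde P$ in the limit, the product being taken entry by entry. This entrywise product preserves positivity, since it computes covariances.

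We have $P\le M$. By lemma \ref{lem:layers}, $\tilde M$ differs from $\frac13$ times the identity by entries of vanishing $\|\cdot\|_\square$ norm. Therefore
\begin{equation}\label{eq:Xbound}
 X\in M_6(\cN)\;,\qquad X\le\tilde M*\tilde P=\tfrac13\bigoplus_\cC R_{D_\cC}\;,\qquad D_\cC=\E\,(\iota_\cC G)^*\iota_\cC G\;.
\end{equation}

\emph{Its support $\Pi$ has $\tau(\Pi)\ge18k$.} Conjugate $X$ by the square root of $\bigoplus R_{(D_\cC+\epsilon)^{-1}}$. The result has the same rank, and it is at most $1/3$ by \eqref{eq:Xbound}. Its trace is
\[
 \sum_\cC\tau\big(\tilde P_{\cC\cC}\,L_{D_\cC}R_{(D_\cC+\epsilon)^{-1}}\big)\;.
\]
The adjoint map fixes $\tilde P_{\cC\cC}$ in the limit and exchanges left and right multiplications, so we may symmetrize each term. For scalars,
\[
 \frac12\Big(\frac x{y+\epsilon}+\frac y{x+\epsilon}\Big)\ge\Big(\frac{xy}{(x+\epsilon)(y+\epsilon)}\Big)^{1/2}\nearrow1_{x>0,\,y>0}\qquad(\epsilon\to0)\;.
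\]
Also $\tau(\tilde P_{\cC\cC}R_f)=\tr(D_\cC f)$ vanishes when $f$ is the kernel projection of $D_\cC$, and likewise for $L_f$. So the lower limit of each of the six terms is at least $\tau(P)=k$. The claim follows.

\emph{Conclusion.} Let $\jmath:\cH^3\to L^2(M_n)^6$ be the isometry with $(\jmath Y)_\cC=\iota_\cC Y_i/\sqrt2$ for $\cC$ a side of the cut $i$. Then
\[
 \sqrt2\,\jmath^*Z=(GU_i^*G'+G'U_i^*G)_i=-B(G)G'+o(1)
\]
in mean square. By hypothesis, $\Pi$ is thus orthogonal to $\jmath Q_\C$.

Suppose that $P_{Q_\C}\le{\bf M}$, where the entries of the $3\times3$ matrix ${\bf M}$ are fixed linear combinations of $1$ and the $J_iJ_j$, $i\neq j$. Suppose that the coefficient of $1$ in each diagonal entry is $\theta$. Since $\Pi\in M_6(\cN)$, lemma \ref{lem:layers} gives
\[
 9\theta k\le\tfrac\theta2\tau(\Pi)=\tau(\Pi\,\jmath{\bf M}\jmath^*)=\tau\big(\Pi\,\jmath({\bf M}-P_{Q_\C})\jmath^*\big)\le3\theta-\dim Q\;.
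\]
In case (i) take ${\bf M}_{ij}=(\delta_{ij}-\frac13)M$, for which $\theta=2/9$.

In case (ii) consider the projections $(P')_{ij}=\frac13$ and $(P'')_{ij}=\frac13J_iJ_j$. Both vanish on $Q_\C$ in the limit. Take ${\bf M}=(1-P')(1-P'')(1-P')$. Its entries are $\delta_{ij}-\frac13-\frac13(J_i-\bar J)(J_j-\bar J)$, so $\theta=4/9$. \qed

\section{The upper bound}\label{sec:upper}

We keep the setting of proposition \ref{pr:upper}. For a sequence of real linear maps $\Gamma:\cH\to\cY$ with $\|\Gamma\|_\HS^2=O(d)$, define the decreasing function
\[
 \nu_\Gamma(b)=\lim d^{-1}\#\{\text{singular values of $\Gamma$ which are}\le\delta^b\}\in[0,2]\;,\qquad0<b<1\;.
\]

\subsection{Choice of a base point}

\begin{lemma}\label{lem:base}
There is an asymptotically perfect sequence in $\cS$ for which $\nu=\nu_A$ has the following properties.
\begin{itemize}
\item[(a)] $\lim\gamma\ge2-\int_0^1\nu$.
\item[(b)] If $\|V\|_\infty\le\delta^{1/2-o(1)}$ and $\|AV\|\le\delta^{1-o(1)}$, then $\int_0^b\nu_{A+B(V)}\ge\int_0^b\nu$ for all $b\le1$.
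\end{itemize}
\end{lemma}

\noindent{\bf Proof:} Let $D_b(T)=\det(1+\delta^{-2b}dF_T^TdF_T)$. This is a positive polynomial in $T$ of degree at most $4d$. We first show that
\begin{equation}\label{eq:bezout}
 \int_{S_{2\delta}}D_1^{1/2}\,dT\le C^d\;.
\end{equation}
By Cauchy--Binet, $D_1^{1/2}$ is at most the sum of the absolute Jacobians of the at most $2^{5d}$ maps obtained by keeping $2d$ real orthonormal coordinates of $(T,F(T)/\delta)$. Each of these maps sends $S_{2\delta}$ into a ball of radius $C$. By B\'ezout's theorem, each point has at most $2^{2d}$ nondegenerate preimages. The area formula gives \eqref{eq:bezout}.

Choose a maximal subset of $\cS$ whose points are more than $\delta^{1/2}$ apart for $\|\cdot\|_\infty$. For each of its points $x$ consider the symmetric convex body
\[
 \cK_x=\{V:\ \|V\|_\infty\le\delta^{1/2},\ \|dF_xV\|\le\delta\}\;.
\]
We have $\|F(x+V)-F(x)-dF_xV\|\le\sqrt3\|V\|_\infty^2$. So the sets $x+4\cK_x$ cover $\cS$, while the sets $x+\frac12\cK_x$ are disjoint and lie in $S_{2\delta}$. By \eqref{eq:bezout} there is an $x$ such that the average of $D_1^{1/2}$ over $\cK=x+\frac12\cK_x$ is at most $C^d/\vol\cS$.

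We use the Remez inequality: on an interval, a polynomial of degree $\le4d$ is at least $(\theta/4)^{4d}$ times its maximum modulus, outside a set of relative measure $\theta$. It has three consequences.

First, let $z$ maximize $D_1$ on $\cK$. For every $v\in\cK$, we have $D_1(z+t(v-z))\ge C^{-d}D_1(z)$ for a set of $t\in[\frac12,1]$ of measure at least $\frac14$. These homotheties have Jacobian at least $4^{-d}$. Integrating over $v$ and $t$ gives $\sup_\cK D_1^{1/2}\le C^d/\vol\cS$.

Second, for any $r$ values of $b$ there is one point $y\in\cK$ with $D_b(y)\ge C_r^{-d}\sup_\cK D_b$ for all of them. This follows by induction, on the segment from the previous point to a maximizer of the next polynomial. We let $r$ grow slowly. Since $D_b$ and $D_{b'}$ differ by a factor at most $\delta^{-4d|b-b'|}$, we get $D_b(y)\ge\delta^{o(d)}\sup_\cK D_b$ for all $b\in[0,1]$.

Third, on lines through $x$, the supremum of $D_b$ over $x+L\cK_x$ is at most $(CL)^{4d}\sup_\cK D_b$ for $L\geq1$.

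Let $U_i$ be a unitary polar factor of $y_{(i)}$. Then $\|y-U_i\|\le2\delta$, so $x$ is asymptotically perfect. We have $dF_{y+V}=dF_y+B(V)$ and $\|dF_y-A\|_\HS^2\le C\delta^2d$. So $dF_{y+V}$ and $A+B(V)$ have the same function $\nu$ almost everywhere, and
\[
 \lim\frac{\ln D_b(y+V)^{1/2}}{d\ln(1/\delta)}=\int_0^b\big(2-\nu_{A+B(V)}\big)\;.
\]
Taking $V=0$ and $b=1$ gives (a). For $V$ as in (b), $\|dF_xV-AV\|\le C\delta^{1/2}\|V\|_\infty$. Hence $y+V\in x+\delta^{-o(1)}\cK_x$, and $D_b(y+V)\le\delta^{-o(d)}D_b(y)$. This is (b). \qed

\subsection{Perturbations of the rank}

We need an elementary fact about matrices. Let $\|\Gamma'\|_\op\le1$, $t>0$, $0<\kappa\le1$ and $L\ge C/\kappa$. Suppose that $\Gamma$ has $r_0$ singular values $\ge Lt$. Compress $\Gamma'$ to the right and left singular subspaces of $\Gamma$ for $[0,t/L]$, and suppose that the compression has $r$ singular values $\ge\kappa$. Then
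\begin{equation}\label{eq:schur}
 \Gamma+t\Gamma'\ \text{ has at least $r_0+r$ singular values }\ge\kappa t/C\;.
\end{equation}
Indeed, restrict to the corresponding square block of size $r_0+r$. Its Schur complement is $t$ times the $r\times r$ block of $\Gamma'$, up to $O(t/L)$.

\begin{lemma}\label{lem:flanders}
Let $q$ be a bounded linear map from a real Banach space to the limit algebra. Then $\rk q(V)$ attains its maximum. At a maximizer $V$, every $q(V')$ maps $\ker q(V)$ into the closure of the range of $q(V)$.
\end{lemma}

\noindent{\bf Proof:} The rank is lower semicontinuous. Moreover $\rk(\Gamma+t\Gamma')\ge\rk\Gamma'$ for all but countably many $t$. To see this, compress so that $\Gamma'$ is injective with dense range. The kernels of $\Gamma+t\Gamma'$ are then eigenspaces of the affiliated operator $\Gamma'^{-1}\Gamma$. They are independent, so their dimensions have a finite sum.

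The sets on which the rank exceeds its supremum minus $1/r$ are therefore open and dense, and Baire's theorem gives a maximizer. Letting $t\to0$ and then $\kappa\to0$ in \eqref{eq:schur} yields
\[
 \liminf_{t\to0}\rk(\Gamma+t\Gamma')\ge\rk\Gamma+\rk\big(P_{\ker\Gamma^*}\Gamma'P_{\ker\Gamma}\big)\;,
\]
which proves the second claim. \qed

\medskip
Fix the sequence given by lemma \ref{lem:base}, and $b\in(0,1)$. A diagonal argument gives $t=\delta^{b+o(1)}$ and $L\to\infty$ such that $A$ has $(\nu(b-)+o(1))d$ singular values below $t/L$, and only $o(d)$ between $t/L$ and $Lt$. Let $E_b\subset\cH$ and $Q_b\subset\cY$ be its right and left singular subspaces for $[0,t/L]$. Then $E_b$ is soft, and
\[
 \dim E_b=\nu(b-)\;,\qquad\dim Q_b=1+\nu(b-)\;,\qquad\widehat{E_b}\subset Q_b\ \text{ in the limit}.
\]
The inclusion holds because $\|A^T|_{\widehat{E_b}}\|_\op\le Ct/L$.

\begin{lemma}\label{lem:jump}
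Let $\frac12\le b<1$, and let $V$ be bounded with $\|AV\|\le\delta^{1-b-o(1)}$. Then
\[
 \rk\big(P_{Q_b}B(V)P_{E_b}\big)\le\nu(b-)-\nu(b+)\;.
\]
\end{lemma}

\noindent{\bf Proof:} Suppose that the compression has $\rho d$ singular values $\ge\kappa$, and put $\nu'=\nu_{A+tB(V)}$. Since $\|tB(V)\|_\op\le Ct$, we have $\nu'=\nu$ almost everywhere on $(0,b)$. By \eqref{eq:schur}, $\nu'\le\nu(b-)-\rho$ on $(b,1)$. Lemma \ref{lem:base}(b) applies to $tV$ and gives $\int_b^{b'}\nu\le(b'-b)(\nu(b-)-\rho)$. Let $b'\downarrow b$. \qed

\subsection{Proof of proposition \ref{pr:upper}}

Let $a<\frac12$, and let $b>1-a$ be a continuity point of $\nu$. Lemma \ref{lem:jump} applies to every bounded $V\in E_a$. So $B$ vanishes on $(E_a,E_b,\widehat{E_b})$, and by symmetry on $(E_b,E_b,\widehat{E_a})$. Lemma \ref{lem:triangle}(i) gives $\nu(a-)+\nu(b)\le\frac13$. Hence $\nu(a)+\nu(1-a)\le\frac13$ almost everywhere, and
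\[
 \lim\gamma\ge2-\int_0^1\nu\ge2-\frac16=\frac{11}6\;.
\]

Assume equality, and write $E=E_{1/2}$, $Q=Q_{1/2}$ and $k=\nu(\frac12+)$. Then $\dim E+k=\frac13$. We claim that $k=0$. On the Banach space of bounded sequences $V\in E$ define
\[
 q(V)=P_QB(V)P_E\;,\qquad q'(V)=P_{\widehat E}\,q(V)\;,
\]
as operators on $E$. By lemma \ref{lem:jump}, $\dim\ker q(V)\ge k$ for every $V$.

Let $V$ maximize the rank of $q'$, and let $K=\ker q'(V)\subset E$. By the symmetry \eqref{eq:cubic}, $\widehat K$ is orthogonal to the range of $q'(V)$. Lemma \ref{lem:flanders} then shows that $B$ vanishes on $(E,K,\widehat K)$, hence on $(K,K,\widehat E)$. Lemma \ref{lem:triangle}(i) gives $\dim K\le k$.

It follows that $K=\ker q(V)$ has dimension $k$, and that $V$ also maximizes the rank of $q$. As $q(V)$ and $q'(V)$ have the same rank, $P_{\widehat E}$ is injective on the closure of the range of $q(V)$. By lemma \ref{lem:flanders}, $q'(V')P_K=0$ thus implies $q(V')P_K=0$. So $B$ vanishes on $(K,K,Q)$. Lemma \ref{lem:triangle}(ii) now reads
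\[
 \tfrac43-k=1+\dim E\le\tfrac43-4k\;,
\]
which proves the claim.

Thus $\dim E=\frac13=\tau(M)$, and $M=P_{E_\C}$ in the limit. On $E_\C$ the three $J_i$ coincide. On its complement, which they preserve, $J_1+J_2+J_3=0$. Squaring $J_i+J_j=-J_l$ there gives $J_iJ_j=-1-J_jJ_i=J_jJ_l$. Hence the sequence is ternary. \qed

\section{Rigidity}\label{sec:rigid}

Fix a ternary sequence $T$, and put $m=N^2$. Ranks are again integers, and $|p|$ is the rank of a projection $p$.

\subsection{Marginals on three colors}

To each color $c$ attach $H_c=L^2(M_N,\tr)$, of dimension $m$, with a Hermitian orthonormal basis. For $a\in M_N$, let $a_c$ denote its action on the color $c$ of $\cH$.

Let $c,r,s$ be distinct colors, and let $U,J$ belong to the cut having $\{r,s\}$ as a side. The operator
\[
 \Delta_c^{rs}(a)=Ja_c^*J
\]
acts only on the colors $r,s$. This defines a linear isometry $\Delta_c^{rs}:H_c\to H_r\otimes H_s$, which preserves adjoints and reverses products. Since $\Delta_c^{rs}(a)U=a_cU$, its matrix elements are the real numbers $\langle U,a_cb_rb'_sU\rangle$.

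These numbers are $N^{3/2}$ times the coordinates of the reduced density matrix of $U$ on the colors $c,r,s$. For each of $U_1,U_2,U_3$, that density matrix is $1/N$ times a projection, and the three are $o(1)$ apart in trace distance. So $\Delta_c^{rs}$, $\Delta_r^{cs}$ and $\Delta_s^{cr}$ are flattenings of three tensors at mutual distance $o(\sqrt m)$.

Take one of these tensors. On each index, project out the singular values larger than $1+o(1)$, and then rescale. We obtain, for each triple of colors, a real tensor $\omega\in H_c\otimes H_r\otimes H_s$ whose three flattenings $\omega_c:H_c\to H_r\otimes H_s$ obey
\begin{equation}\label{eq:omega}
 \|\omega_c\|_\op\le1\;,\qquad\|\omega_c-\Delta_c^{rs}\|_\HS^2=o(m)\;.
\end{equation}
Define completely positive maps
\[
 \Phi_{rc}^s:B(H_c)\to B(H_r)\;,\quad\Phi^s_{rc}(x)=\mathrm{Tr}_s(\omega_cx\omega_c^*)\;,\qquad\Psi_c^{rs}=\Phi_{cr}^s\Phi_{rc}^s\;.
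\]
The maps $\Phi^s_{rc}$ and $\Phi^s_{cr}$ are adjoint to each other and send $1$ below $1$. So they are contractions for the Hilbert--Schmidt norm, and $0\le\Psi_c^{rs}\le1$.

The Choi matrix of $\Phi^s_{rc}$ is $\omega_s\omega_s^*$. It lies between $0$ and $1$ and has trace at most $m$. The same then holds for the Choi matrix of any composition of these maps. A map and its Choi matrix have the same Hilbert--Schmidt norm, so $\Tr\Psi_c^{rs}\le m$.

\begin{lemma}\label{lem:psi}
Any two of the six maps $\Psi_c^{rs}$ at a color $c$ satisfy $\Tr(\Psi\Psi')=(1-o(1))m$. In particular $\|\Psi-\Psi'\|_\HS^2=o(m)$ and $\Tr(\Psi-\Psi^2)=o(m)$.
\end{lemma}

\noindent{\bf Proof:} For $a$ acting on the color $1$,
\[
 J_2J_1aJ_1J_2=(\Delta_3^{24}\otimes\Delta_4^{13})\Delta_1^{34}(a)\;,\qquad J_3J_2aJ_2J_3=(\Delta_2^{14}\otimes\Delta_4^{23})\Delta_1^{24}(a)\;.
\]
Sum \eqref{eq:ternary} over an orthonormal basis of unitaries $a$. It shows that these two isometries are at Hilbert--Schmidt distance $o(\sqrt m)$. By \eqref{eq:omega}, this persists when the three $\Delta$'s of the second one are replaced by $\omega$'s.

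View both as vectors with five indices, and trace out all but the outputs $1$ and $3$. For the first vector the result is supported on the range of $\Delta_4^{13}$, of dimension $m$. For the second it is the Choi matrix of $\Phi_{12}^4\Phi_{24}^1\Phi_{43}^2$. This Choi matrix thus has mass $(1-o(1))m$ on a subspace of dimension $m$, so its squared Hilbert--Schmidt norm is at least $(1-o(1))m$.

Dropping the last or the first factor gives $\Tr(\Psi_2^{14}\Psi_2^{41})\ge(1-o(1))m$ and $\Tr(\Psi_4^{21}\Psi_4^{32})\ge(1-o(1))m$. As $\Tr\Psi^2\le\Tr\Psi\le m$, these pairs of maps are $o(\sqrt m)$ apart and almost idempotent. The colors can be permuted freely in this argument, and the resulting relations connect all six ordered pairs $(r,s)$. \qed

\subsection{Diagonalization}

Fix a color $c$. Write $\Phi=\Phi^s_{rc}$, $\Psi=\Psi_c^{rs}$, $\Psi'=\Psi_c^{sr}$ and $\cD(x)=\langle x,(1-\Psi)x\rangle$. In this subsection norms are Hilbert--Schmidt norms.

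\begin{lemma}\label{lem:diag}
There is a finite family of unit vectors $v\in H_c$, with weights $w_v>0$, such that
\[
 \sum_vw_v\,|v\rangle\langle v|\le1\;,\qquad\sum_vw_v=(1-o(1))m\;,\qquad\max_v\cD(|v\rangle\langle v|)\to0\;.
\]
\end{lemma}

\noindent{\bf Proof:} Being self adjoint, $\Psi$ has Hermitian Kraus operators $A_a$. For Hermitian $x$,
\[
 \cD(x)=\cD_0(x)+\Tr(h_0x^2)\;,\qquad\cD_0(x)=\tfrac12\sum_a\|[A_a,x]\|^2\;,\qquad h_0=1-\Psi(1)\ge0\;.
\]
Here $\Tr h_0=m-\|\Phi(1)\|^2=o(m)$.

Let $I\subset(0,\infty)$ be an interval, and let $x$ have at most $\varrho$ eigenvalues above $\inf I$. Then
\begin{equation}\label{eq:coarea}
 \int_I\cD_0(1_{x>t})\,dt\le\sqrt{\varrho\,\cD_0(x)}\;.
\end{equation}
Indeed, in an eigenbasis of $x$ we have $\cD_0(f(x))=\frac12\sum\pi_{ij}(f(x_i)-f(x_j))^2$, with $\pi$ symmetric and substochastic. Integrate over $t$ and apply the Cauchy--Schwarz inequality.

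\medskip
\emph{Step 1: smoothing.} By lemma \ref{lem:psi}, the Choi matrices of $\Psi$ and $\Psi^2$ are $o(\sqrt m)$ apart, and their eigenvalues $x$ obey $\sum x(1-x)=o(m)$. So their square roots are also $o(\sqrt m)$ apart. The columns of the square roots are Kraus operators $R_a$ of $\Psi$ and $R'_a$ of $\Psi^2$. Put $h_1=4\sum(R_a-R'_a)^*(R_a-R'_a)$, so that $\Tr h_1=o(m)$. The identity
\[
 \Psi x-\Psi^2x=\sum(R_a-R_a')xR_a^*+\sum R'_ax(R_a-R'_a)^*
\]
gives $\|\Psi x-\Psi^2x\|^2\le\Tr(h_1x^2)$ for Hermitian $x$.

Let $p$ be a projection with $\cD_0(p)\le\alpha|p|$ and $\Tr((h_0+h_1)p)\le\epsilon|p|$. Then $\|\Psi p-p\|^2\le(\alpha+\epsilon)|p|$ and $\cD(\Psi p)\le\sqrt\epsilon\,|p|$. By \eqref{eq:coarea} there is $t\in[\frac13,\frac23]$ such that $p'=1_{\Psi p>t}$ satisfies
\begin{equation}\label{eq:smooth}
 \cD_0(p')\le C\epsilon^{1/4}|p|\;,\qquad\big||p'|-|p|\big|\le\|p'-p\|^2\le9(\alpha+\epsilon)|p|\;.
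\end{equation}
The last bound uses $|1_{x>t}-y|\le3|x-y|$ for $y\in\{0,1\}$.

\medskip
\emph{Step 2: splitting.} Let $K_a:H_c\to H_r$ be the slices of $\omega$ along $H_s$, which are Kraus operators of $\Phi$. Let $K=\sum\xi_aK_a$ with standard complex Gaussian $\xi_a$, and let $X=K^*K=\Phi^r_{cs}(\bar\xi\xi^T)$.

The mean of $X$ is at most $1$ and has trace $(1-o(1))m$. Its covariance is $\Psi'$, and $\E X^2\le2$. By lemma \ref{lem:psi}, $\E\cD_0(X)=o(m)$. So $h_2=\E\sum_a[A_a,X][A_a,X]^*$ has trace $o(m)$. Put $h=h_0+h_1+h_2$.

We claim that there is an absolute $c_0>0$ with the following property. \emph{If $|e|\ge2$ and $\cD_0(e)+\Tr(he)=o(|e|)$, then the projection $e$ is the sum of two projections of rank at least $c_0|e|$, on each of which $\cD_0$ is $o(|e|)$.}

Let $Y=eXe$, acting on the range of $e$. The Leibniz rule gives $\E\cD_0(Y)\le C(\cD_0(e)+\Tr(h_2e))=o(|e|)$. Wick's theorem gives
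\[
 \E\Big[\Tr Y^2-\frac{(\Tr Y)^2}{|e|}\Big]\ge\|\Phi(e)\|^2-\frac{\|\Phi^r_{sc}(e)\|^2}{|e|}\ge|e|-\cD(e)-1\ge\frac{|e|}3\;.
\]
The noncommutative Khintchine inequality \cite{LP} bounds $\E\Tr(Z^*Z)^4$, for a centered Gaussian matrix $Z$, by $C\max\{\Tr(\E Z^*Z)^4,\Tr(\E ZZ^*)^4\}$. For $Z=Ke$ it gives $\E\Tr Y^4\le C|e|$.

By the inequalities of Paley--Zygmund and Markov, there is a realization with $\cD_0(Y)=o(|e|)$ whose eigenvalue distribution has variance at least $\frac16$ and fourth moment at most $C$. Such a distribution has mass at least $c_0$ on each side of some interval $I\subset(0,\infty)$ of length $c_0$. Now \eqref{eq:coarea} proves the claim.

\medskip
\emph{Step 3: a greedy construction.} The splitting cannot be iterated, because its errors would accumulate over $\ln m$ steps. Following the idea of \cite{Kun}, we select minimal pieces instead.

Choose $\epsilon\to0$ with $\Tr h\le\epsilon^2m$, and a constant $\alpha$ with $10\alpha\le\min(c_0/2,1/25)$. Fix a small $\beta>0$ and set $g_0=1$. At step $j$, call a nonzero projection $p$ \emph{admissible} if
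\[
 \cD_0(p)\le\alpha|p|\;,\qquad\Tr(hp)\le\epsilon|p|\;,\qquad\Tr(p\,1_{g_{j-1}\ge\beta})\ge|p|/2\;.
\]
If there is none, stop. Otherwise let $p_j$ be admissible of least rank, take $p'_j$ from \eqref{eq:smooth}, and set
\[
 g_j=(1+p'_1+\dots+p'_j)^{-1}\;,\qquad y_j=g_{j-1}-g_j\;.
\]
With $g=g_{j-1}$ we have $y_j=gp'_j(1+p'_jgp'_j)^{-1}p'_jg$. So $y_j$ has rank $|p'_j|$ and lies between $\frac12gp'_jg$ and $gp'_jg$.

By \eqref{eq:smooth}, $\Tr(p'_j1_{g\ge\beta})\ge|p_j|/4$, hence $\Tr y_j\ge\beta^2|p_j|/8$. The process therefore stops at some step $j_*$, and $\sum|p'_j|\le16m/\beta^2$. Put $y_{j_*}=g_{j_*-1}$, so that $\sum_{j\le j_*}y_j=1$.

We need two estimates. First,
\[
 \sum_{j<j_*}\Tr(p'_jg_{j-1})\le2\sum_{j<j_*}\ln\det(1+p'_jg_{j-1}p'_j)=-2\ln\det g_{j_*-1}\le2m\ln(1+16/\beta^2)\;.
\]
Since $\Tr(y_j1_{g<\beta})\le\beta\Tr(p'_jg)$ for $j<j_*$, this gives
\begin{equation}\label{eq:cover}
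 \sum_{j\le j_*}\Tr(y_j1_{g_{j-1}<\beta})\le\beta'm\;,\qquad\beta'=\beta+2\beta\ln(1+16/\beta^2)\;.
\end{equation}

Second,
\begin{equation}\label{eq:energy}
 \sum_{j\le j_*}\cD_0(y_j)\le C\sum_{j<j_*}\cD_0(p'_j)=o(m)\;.
\end{equation}
To prove it, let $R$ be the row $(p'_1,p'_2,\dots)$. Write $Z=\binom R1=O\Lambda$, with $O$ an isometry and $\Lambda$ upper triangular with positive diagonal. Then $\|\Lambda^{-1}\|_\op\le1$. The projection on the span of the first $j$ block columns of $Z$ has upper left block $1-g_j$. So for $j<j_*$, $y_j$ is the upper left block of $O_jO_j^*$, where $O_j$ is the $j$th block column of $O$.

Under a variation of $R$, the matrix $\dot\Lambda\Lambda^{-1}$ is triangular with real diagonal. It has the same Hermitian part as $O^*\dot Z\Lambda^{-1}$, because $O^*\dot O$ is anti Hermitian. Hence $\|\dot\Lambda\Lambda^{-1}\|\le\sqrt2\|\dot R\|$ and $\|\dot O\|\le3\|\dot R\|$. It follows that $\sum_{j\le j_*}\|\dot y_j\|^2\le C\|\dot R\|^2$. Apply this to the conjugation of all the $p'_j$ by $e^{\ii tA_a}$, and sum over $a$, to get \eqref{eq:energy}.

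\medskip
\emph{Step 4: the pieces have rank one.} Write $y_j=\int_0^1e_{j,t}\,dt$, with $e_{j,t}=1_{y_j>t}$. Give the pair $(j,t)$ the mass $|e_{j,t}|\,dt$. The total mass is $m$. By \eqref{eq:coarea}, \eqref{eq:energy} and the bound on the ranks, $\sum_j\int\cD_0(e_{j,t})dt=o(m)$.

Together with \eqref{eq:cover} and $\Tr h\le\epsilon^2m$, this shows that outside a set of mass $(2\beta'+o(1))m$ the projection $e=e_{j,t}$ obeys
\[
 \cD_0(e)=o(|e|)\;,\qquad\Tr(he)\le c_0\epsilon|e|\;,\qquad\Tr(e1_{g_{j-1}\ge\beta})\ge|e|/2\;.
\]
Such an $e$ is admissible at step $j$, so $j<j_*$. If $|e|\ge2$, split it by step 2. One of the two parts is admissible at step $j$, and its rank is at most $(1-c_0)|p'_j|<|p_j|$. This contradicts minimality.

So these projections have rank one. With the weights $dt$, they form the required family once $\beta$ tends to zero slowly enough. \qed

\subsection{The group}

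We write $\simeq$ for equality up to $o(1)$, in $\|\cdot\|$ for tensors and in $\|\cdot\|_2$ for operators. If $b$ is bounded and acts on two colors, then $\|bT\|\simeq\|b\|_2$ and $\langle T,bT\rangle\simeq\tr b$. So, for unitaries $g,u,z$,
\begin{equation}\label{eq:stab}
 g_cT\simeq u_rz_sT\quad\Longleftrightarrow\quad\Delta_c^{rs}(g)\simeq u\otimes z\;.
\end{equation}
In that case $|\tr g|\simeq|\tr u|\,|\tr z|$, and the same holds with the three unitaries permuted. This gives a dichotomy:
\begin{equation}\label{eq:dich}
 |\tr g|,\ |\tr u|,\ |\tr z|\quad\text{tend all to $0$ or all to $1$.}
\end{equation}
Let $\cP_c(\eta)$ be the set of unitaries $g$ such that, for each of the three pairs $\{r,s\}$, there are unitaries with $\|g_cT-u_rz_sT\|\le\eta$. It is closed under adjoints and phases, and $\cP_c(\eta)\cP_c(\eta')\subset\cP_c(\eta+\eta')$. An estimate proved for all sequences holds uniformly, and we use this without comment.

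\medskip
\noindent{\bf The vectors of lemma \ref{lem:diag} are almost unitary.} Let $\Xi=\sum_vw_v\,|x_v\rangle\langle x_v|$, with $x_v=|v\rangle\langle v|$. It acts on $B(H_c)$, and $0\le\Xi\le1$. Since $\Tr\Xi\le m$ and $\Tr(\Xi\Psi)=(1-o(1))m$, we have
\begin{equation}\label{eq:Xi}
 \|\Xi-\Psi_c^{rs}\|_\HS^2=o(m)\qquad\text{for all }r,s\;.
\end{equation}
An operator of squared Hilbert--Schmidt norm $o(m)$ is $o(1)$ on all the $v$, or on all the $x_v$, outside a set of weight $o(m)$. Discarding such sets, we may assume that for all $v$ and $r,s$
\[
 \omega_cv\simeq\Delta_c^{rs}(v)\;,\qquad\|\Phi_{rc}^s(x_v)\|_\HS\to1\;,\qquad\|v_c(U_i-U_j)\|\to0\;.
\]
The first two conditions give $\Delta_c^{rs}(v)\simeq u\otimes z$, with unit vectors $u,z$.

Let $U,U'$ belong to the cuts with sides $\{r,s\}$ and $\{c,r\}$. Since $\Delta_c^{rs}(v^*v)$ is close to $uu^*\otimes zz^*$ in $\|\cdot\|_1$, we have, uniformly in $\|b\|_\op\le1$,
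\[
 \tr(b\,uu^*)\simeq\langle v_cU,b_rv_cU\rangle\simeq\langle v_cU',b_rv_cU'\rangle=\tr b\;.
\]
Hence $\|uu^*-1\|_1\to0$, and $u$ is close to a unitary. So is $z$. So is $v$, which has the same distribution of singular values as $\Delta_c^{rs}(v)$. Thus there is $\eta\to0$ such that, for all four colors, each $v$ is within $\eta$ of a unitary $\hat v\in\cP_c(\eta)$.

\medskip
\noindent{\bf Closure and order.} Let $g$ be any sequence of unitaries obeying \eqref{eq:stab} for \emph{one} pair $\{r,s\}$. The vectors $gv$ satisfy the first two conditions of lemma \ref{lem:diag}, and $\Delta_c^{rs}(gv)=\Delta_c^{rs}(v)\Delta_c^{rs}(g)$ is close to a product. So \eqref{eq:Xi} also holds, for this pair, for the operator $\Xi_g$ built from the $gv$. Therefore
\[
 \sum_{v,v'}w_vw_{v'}|\langle v',gv\rangle|^4=\Tr(\Xi\,\Xi_g)=(1-o(1))m\;,\qquad\sum_{v,v'}w_vw_{v'}|\langle v',gv\rangle|^2\le m\;.
\]
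It follows that
\begin{equation}\label{eq:pairs}
 \text{the pairs $(v,v')$ with $|\langle v',gv\rangle|\simeq1$ have total weight $\textstyle\sum w_vw_{v'}\ge(1-o(1))m$.}
\end{equation}
In particular $g$ is close, up to a phase, to some $\hat v'\hat v^*\in\cP_c(2\eta)$.

Say that $g\sim g'$ if $|\tr g^*g'|>\frac12$. By \eqref{eq:dich}, on $\cP_c(C\eta)$ this is an equivalence relation compatible with products, and equivalent elements are close up to a phase. We have just seen that $\cP_c(4\eta)$ has no more classes than $\cP_c(2\eta)$. Hence $\mathcal G_c=\cP_c(2\eta)/\!\sim$ is a group. It is finite by compactness. All three unitaries in any relation \eqref{eq:stab} are close to representatives of these groups.

Let $w(x)$ be the total weight of the $v$ with $\hat v$ in the class $x$. Then $w(x)\le1+o(1)$ and $\sum_xw(x)=(1-o(1))m$, so $|\mathcal G_c|\ge(1-o(1))m$. By \eqref{eq:pairs}, $\sum_xw(x)w(gx)\ge(1-o(1))m$ for each $g\in\mathcal G_c$. Summing over $g$ gives the opposite bound. Thus
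\begin{equation}\label{eq:order}
 |\mathcal G_c|=(1+o(1))N^2\;.
\end{equation}

\medskip
\noindent{\bf The exponent is three.} Take $c=1$ and $g\in\cP_1(2\eta)$. We have
\[
 \Delta_1^{34}(g)\simeq u\otimes z\;,\qquad\Delta_3^{24}(u)\simeq u'\otimes u''\;,\qquad\Delta_4^{13}(z)\simeq z'\otimes z''\;,
\]
with unitary factors. Let $\cW=J_2J_1$ and $a=z'_1u'_2z''_3u''_4$. Then $\cW g_1\cW^{-1}\simeq J_2u_3^*z_4^*J_2\simeq a$. Since $a$ approximates $J_2u_3^*z_4^*J_2$ separately on each side of the cut $2$, we also have
\[
 aT\simeq J_2u_3^*z_4^*T\simeq J_2g_1^*T\simeq g_1T\;.
\]
So $\ell=g_1^*a$ is a product of four unitaries with $\ell T\simeq T$.

Write $\ell=b\otimes b'$ across the cut $i$. The operator $J_ib^*J_i$ acts on the same side as $b'$, and $J_ib^*J_iU_i=bU_i\simeq b'^*U_i$. Hence $J_ibJ_i\simeq b'$, and $J_i\ell J_i\simeq\ell$. In particular $\cW\ell\cW^{-1}\simeq\ell$.

By \eqref{eq:ternary}, $\cW^3\simeq(J_2J_1)(J_1J_3)(J_3J_2)=1$. Iterating $\cW g_1\cW^{-1}\simeq g_1\ell$ three times gives $\ell^3\simeq1$. So $u'^3$ is close to a scalar. Relations of the form \eqref{eq:stab} can be cubed, and \eqref{eq:dich} shows that $u^3$, and then $g^3$, are close to scalars. Thus $\mathcal G_1$ has exponent three, and by symmetry so has each $\mathcal G_c$.

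\medskip
\noindent{\bf The symplectic form.} Let $g,g'\in\cP_1(2\eta)$. Complete them to product unitaries which almost fix $T$, supported on the colors $\{1,2,3\}$ and $\{1,2,4\}$ respectively. Their commutator almost fixes $T$ and is supported on $\{1,2\}$. By \eqref{eq:dich}, $gg'\simeq\chi\,g'g$ for a scalar $\chi$.

As $g^3$ is almost scalar, $\chi$ is close to a cube root of unity. So $\mathcal G_1$ is a vector space over $\F_3$, and rounding $\chi$ defines an alternating bilinear form on it.

Suppose that $g$ is in the kernel of this form. Then $m^{-1}\sum_vw_v\,vgv^*$ is close to $g$ in $\|\cdot\|_1$. By lemma \ref{lem:diag} it is also close to the average of $aga^*$ over an orthonormal basis of $H_1$, which is $\tr g$. So $g\sim1$.

The form is therefore nondegenerate, and $|\mathcal G_1|=9^k$ for some $k$. With \eqref{eq:order} we obtain $N=(1+o(1))3^k$, the first claim of proposition \ref{pr:rigid}.

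\medskip
\noindent{\bf The stabilizer state.} Now let $N=3^k$. In each class of $\mathcal G_c$ choose a representative whose cube is close to $1$. Their multiples by cube roots of unity multiply, up to a uniform $o(1)$, like the Heisenberg group over $\mathcal G_c$. This group has exactly one irreducible representation with the given central character. It has dimension $N$ and consists of multiples of Weyl operators.

We use the stability theorem of Gowers and Hatami \cite{GH}. Let $\pi$ map a finite group to $U(N)$, with $\|\pi(x)\pi(y)-\pi(xy)\|_2\le\epsilon$ for all $x,y$, and $\epsilon$ small. Then there is a unitary representation $\rho$, of dimension between $N$ and $(1+C\epsilon)N$, with $\|\pi(x)\oplus0-\rho(x)\|_2\le C\epsilon$ for all $x$.

In our case the center acts by the given character on all but $o(N)$ dimensions of $\rho$. So $\rho$ is one copy of the Weyl representation plus a summand of dimension $o(N)$. After a change of basis on each color, the representatives of the $\mathcal G_c$ are thus uniformly close to the Weyl operators, up to phases.

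Every Weyl operator on the color $1$ extends to a product of Weyl operators on $\{1,3,4\}$ having $T$ as an approximate eigenvector. The same holds for the color $2$ and $\{2,3,4\}$. Multiplying these gives $N^4$ distinct products $P$ with $|\langle T,PT\rangle|\simeq1$. They commute, since their commutators are cube roots of unity which almost fix $T$. So they form a maximal commuting family.

Let $(\phi)$ be its orthonormal eigenbasis, which consists of stabilizer states. By Parseval's identity,
\[
 \sum_\phi|\langle\phi,T\rangle|^4=N^{-4}\sum_P|\langle T,PT\rangle|^2\to1\;.
\]
Hence $T\simeq\phi$ for some $\phi$, up to a phase. The nonzero singular values of a flattening of a stabilizer state are equal, and their number is a power of three. As $\phi\simeq U_i$ for each $i$, the state $\phi$ is perfect. This proves proposition \ref{pr:rigid}. \qed

\section{Proof of the theorems}\label{sec:end}

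Propositions \ref{pr:upper} and \ref{pr:rigid} give, by contradiction, the following uniform statement. For every $\epsilon>0$ there are $\epsilon''\in(0,\frac16)$, $\delta_0\in(0,1)$ and $N_0$ such that, for $\delta\le\delta_0$ and $N\ge N_0$,
\begin{equation}\label{eq:vol}
 \vol(S_\delta\cap\Omega)\le\delta^{\gamma d}
\end{equation}
in each of these cases:
\begin{itemize}
\item $\Omega=\cH$ and $\gamma=\frac{11}6-\epsilon$;
\item $\Omega=\cH$ and $\gamma=\frac{11}6+\epsilon''$, if $\mathrm{dist}(\log_3N,\mathbb Z)\ge\epsilon$;
\item $\Omega=\{T:\mathrm{dist}(T,\mathrm{Stab}_N)>\epsilon\}$ and $\gamma=\frac{11}6+\epsilon''$, if $N$ is a power of three.
\end{itemize}
We may assume $\epsilon<1$. On $S_\delta$ we have $\|T\|^2\le1+\delta$, so $\vol S_\delta\le(1+\delta)^d$. Hence \eqref{eq:vol} holds for all $\delta>0$, up to a factor $C_\epsilon^d$. Summing over the shells $\delta=2^j\lambda^{-1/2}$, $j\ge0$, gives
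\[
 \int_\Omega e^{-\lambda d\,\cE(T)}dT\le\big(C_\epsilon\lambda^{-\gamma/2}\big)^d\;.
\]
On the other hand $Z_N(\lambda)\ge e^{-d}\,\vol S_{\lambda^{-1/2}}$, which proposition \ref{pr:lower} bounds below by $(\lambda^{-11/12}/C)^d$ when $N=3^k$. For large $\lambda$, the first two cases give theorem \ref{th:free} and the third gives theorem \ref{th:cond}.

It remains to prove corollary \ref{cor:nolimit}. At fixed $\lambda$, the bound $\vol S_\delta\le(1+\delta)^d$ bounds $f_N$ above. The standard Gaussian of $\cH$ shows that $\vol S_C\ge C^{-d}$, which bounds $f_N$ below. Comparing $N=3^k$ with $N=2\cdot3^k$ in theorem \ref{th:free}, we find for large $\lambda$
\begin{equation}\label{eq:osc}
 \limsup_Nf_N(\lambda)-\liminf_Nf_N(\lambda)\ge\epsilon'\ln\lambda-C>0\;.
\end{equation}
The Schwinger--Dyson equation for the rescaling of $T$ reads
\[
 -f_N'(\lambda)=\int\cE\,d\mu=3-3s_N(\lambda)+\frac1{2\lambda}\;,
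\]
so $0\le-f_N'(\lambda)\le3+1/(2\lambda)$. Suppose that $s_N$ converges almost everywhere on $[\lambda_1,\infty)$. By dominated convergence, $f_N(\lambda)-f_N(\lambda_1)$ then converges for every $\lambda\ge\lambda_1$. The left hand side of \eqref{eq:osc} would not depend on $\lambda$, a contradiction. \qed

\end{document}
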